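# How Many Steps Behind? A Sharp Threshold for Degree Normalisation in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks (GCNs) aggregate features with a matrix $\mathbf D^{-\alpha}(\mathbf A+\mathbf I)\mathbf D^{-\beta}$, most often with $\alpha=\beta=1/2$. They are known to be at most one step ahead of the Weisfeiler-Lehman (WL) algorithm. We determine how many steps they can be behind it, and find a threshold that passes exactly through the usual exponents. We show that (i) for rational exponents with $\beta>0$, the worst-case number of extra layers on connected $n$-vertex graphs is $\Theta(\log n)$ if $\alpha+\beta<1$, is $\Theta(n)$ if $\alpha+\beta=1$, and is infinite if $\alpha+\beta>1$; (ii) at finite precision the threshold persists for all real exponents, and below it the number of extra layers for maximum degree $\Delta$ is $(1+o(1))\ln\Delta/\ln\frac{1-\alpha}{\beta}$; (iii) for the usual exponents, every fixed rational weight on the self-loops leaves a polynomial delay.

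## 1 Introduction

A graph neural network (GNN) computes a feature vector for each vertex by repeatedly aggregating the vectors of its neighbours. Its distinguishing power, that is, its ability to give different vertices different features, limits every task built on these features. When aggregation is a sum, $t$ layers can match $t$ rounds of the Weisfeiler-Lehman (WL) algorithm, and can do no better [10, 15].

In practice the sum is often normalised. The graph convolutional networks (GCNs) of Kipf and Welling [6] divide each message by the square roots of the degrees of sender and receiver. Other models use other powers, or learn them [2]. For the mean, normalisation is known to lose distinguishing power [3, 14, 15]. We refer to [12] for a comparison of the mean with other aggregation functions.

Geerts, Mazowiecki and Pérez [4] studied GCNs as degree-aware message-passing neural networks (MPNNs). They proved that such networks are at most one step ahead of the WL algorithm, and related upper bounds appear in [1, 5]. They also showed that the GCNs of [6] cannot simulate the WL algorithm step by step, and they examined a weight on the self-loops as a remedy.

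These results leave the cost of normalisation undetermined. The counterexample to the GCNs of [6] given in [4] is a single edge, and it works equally well without normalisation. Moreover, a network that falls behind in one step might catch up later. In this paper we ask how many extra layers a normalised network needs to catch up with the WL algorithm. We call this number its *lag*.

**Contributions.** Consider aggregation by $\mathbf D^{-\alpha}(\mathbf A+\mathbf I)\mathbf D^{-\beta}$ with $\alpha,\beta\in[0,1]$ and $\beta>0$. For rational exponents and exact arithmetic we prove the following (Theorem 5.1).

- (i) If $\alpha+\beta<1$, GCNs catch up on every graph. The worst-case lag is $\Theta(\log n)$.
- (ii) If $\alpha+\beta=1$, as in [6], the worst-case lag on connected graphs is $\Theta(n)$. It is logarithmic on expanders, but for the exponents of [6] it can be polynomial on graphs of diameter three.
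- (iii) If $\alpha+\beta>1$, there is a connected graph on which no number of layers recovers even the first round of the WL algorithm.

We then turn to uniformity, precision and self-loops (Corollary 5.13 and Theorems 6.1 and 7.1).

- (iv) For every degree bound, one GCN can match a given number of WL rounds on graphs of all sizes, if and only if $\alpha+\beta<1$. This settles the closing question of [4] for these architectures when degrees are bounded and extra layers are allowed.
- (v) At finite precision, the same threshold holds for all real exponents. Below it we determine the lag including its leading constant, which diverges at the threshold.
- (vi) For the exponents of [6], every fixed rational self-loop weight leaves a lag of $\Omega(n^{1/5})$, whereas the weight $2^{-1/3}$ reduces the worst-case lag to exactly one.

The upper bounds adapt three known ideas: contraction arguments from nonlinear Perron–Frobenius theory [8], the observation that oversmoothed features retain the degree [9, 11], and Chebyshev acceleration [13]. For the lower bounds we construct irregular graphs on which the aggregation matrix has constant row sums over a large region. We obtain them from integer flows.

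**Structure of the paper.** Section 2 fixes notation and Section 3 describes the networks. Section 4 defines the lag and reduces it to the recovery of degrees. Section 5 treats exact arithmetic, Section 6 finite precision, and Section 7 the self-loop weight. Section 8 lists what remains open.

## 2 Preliminaries

**Labelled graphs.** Graphs $G=(V,E)$ are finite, simple and undirected, and have no isolated vertices. We write $\mathbf A$ for the adjacency matrix, $N(v)$ for the set of neighbours of $v$, and $N[v]:=N(v)\cup\{v\}$. Since GCNs add self-loops, we work with the *closed degree* $d_v:=|N[v]|$. The diagonal matrix of closed degrees is $\mathbf D$, and $\Delta$ denotes an upper bound on its entries.

Vertices carry labels from a finite set, encoded as one-hot vectors. These vectors are the rows of a matrix $\mathbf L^{(0)}$. A graph is *unlabelled* if all its labels are equal. A labelling induces a partition of $V$, and it *refines* another partition if each of its classes lies inside a class of that partition.

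**Weisfeiler-Lehman labelling.** The WL colour of $v$ in round $0$ is its label. Its colour in round $t+1$ is the pair formed by its colour in round $t$ and the multiset of round-$t$ colours in $N(v)$. We denote the partition in round $t$ by $\Pi_t$. Note that $\Pi_1$ refines the partition by degree, and equals it on unlabelled graphs.

## 3 Normalised graph convolutional networks

### 3.1 Definition

Given positive functions $g,h$ and a self-loop weight $p\in[0,1]$, let
$$\mathbf S:=g(\mathbf D)(\mathbf A+p\mathbf I)h(\mathbf D).$$
For $X\subseteq V$ we put $\mathbf S(v,X):=\sum_{u\in X}\mathbf S_{vu}$, and we call $\mathbf S(v,V)$ the *row sum* of $v$. Following the general architecture of [4, Section 6.2], a *GCN* computes
$$\mathbf L^{(t)}:=\sigma\bigl(\mathbf L^{(t-1)}\mathbf W_1^{(t)}+\mathbf S\mathbf L^{(t-1)}\mathbf W_2^{(t)}+\mathbf B^{(t)}\bigr).$$
Here $\sigma$ is ReLU or sign, and all rows of $\mathbf B^{(t)}$ are equal. The GCN is *plain* if every $\mathbf W_1^{(t)}$ is zero.

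More generally, an *$\mathbf S$-MPNN* computes the row $\mathbf L^{(t)}_v$ by applying an arbitrary function, shared by all vertices, to $\mathbf L^{(t-1)}_v$ and $(\mathbf S\mathbf L^{(t-1)})_v$.

Unless stated otherwise, $p=1$ and
$$\mathbf S=\mathbf D^{-\alpha}(\mathbf A+\mathbf I)\mathbf D^{-\beta},\qquad \alpha,\beta\in[0,1].$$

### 3.2 Examples

**Example 3.1.** The exponents $(\alpha,\beta)=(0,0)$ give the sum, $(1,0)$ give the mean, and $(1/2,1/2)$ give the matrix of [6]. On a regular graph of closed degree $d$, every row sum is $d^{1-\alpha-\beta}$. ∎

**Example 3.2.** Let $\alpha=\beta=1$. Take a clique on $v_0,\dots,v_3$ and add vertices $w_0,\dots,w_3$, where $w_i$ is adjacent to $v_i$ and $v_{i+1\bmod 4}$. The closed degrees are $6$ and $3$. The row sums are $\frac16(\frac46+\frac23)=\frac29$ and $\frac13(\frac13+\frac26)=\frac29$. Hence $\mathbf S$ maps constant vectors to constant vectors. On this unlabelled graph, no $\mathbf S$-MPNN ever separates two vertices. ∎

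### 3.3 On the choice of formalism

A plain GCN can forget the input label of a vertex, whatever the exponents are [4, Proposition 6.9]. The matrices $\mathbf W_1^{(t)}$ remove this separate obstacle. On unlabelled graphs they are unnecessary, as Lemma 4.1 shows. All lower bounds in Sections 5 and 6 use unlabelled graphs and hold for arbitrary $\mathbf S$-MPNNs. In particular, Theorem 5.1 also holds verbatim for plain GCNs on unlabelled graphs.

The networks of [4] compute with algebraic numbers. This is precisely the case of rational exponents: by the six exponentials theorem [7], the numbers $2^\alpha,3^\alpha,5^\alpha$ are all algebraic only if $\alpha$ is rational. We do not use this fact in any proof.

## 4 Comparing GCNs with the WL algorithm

We first describe what the strongest GCN computes. Let $\Gamma_0:=\Pi_0$. Two vertices $v,w$ share a class of $\Gamma_{t+1}$ if they share a class of $\Gamma_t$ and
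$$\mathbf S(v,C)=\mathbf S(w,C)\quad\text{for every }C\in\Gamma_t .$$
The second part of the next lemma uses the linear-independence argument of [4, 10].

**Lemma 4.1.** *For every $\mathbf S$-MPNN, the labelling $\mathbf L^{(t)}$ is constant on the classes of $\Gamma_t$. Conversely, for every labelled graph and every $T$, there is a GCN whose labelling $\mathbf L^{(t)}$ induces $\Gamma_t$ for all $t\le T$. If the graph is unlabelled, this GCN can be chosen plain.*

*Proof.* If $\mathbf L^{(t)}$ has the value $\ell_C$ on each $C\in\Gamma_t$, then $(\mathbf S\mathbf L^{(t)})_v=\sum_C\mathbf S(v,C)\ell_C$. The first claim follows by induction.

For the second claim, we maintain that $\mathbf L^{(t)}$ induces $\Gamma_t$ and that its distinct rows are linearly independent. This holds for $t=0$. By independence, some linear map turns $\mathbf L^{(t)}$ into the indicator matrix of $\Gamma_t$. The next layer can therefore apply $\sigma$ to any affine functions of
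$$\mu_v:=\bigl(\mathbf 1_C(v),\mathbf S(v,C)\bigr)_{C\in\Gamma_t}.$$
These vectors induce $\Gamma_{t+1}$. Choose a linear function $z$ that is injective on them, with values $z_1<\dots<z_m$, and choose thresholds $\theta_1<z_1<\theta_2<z_2<\dots<\theta_m<z_m$. Let the layer output $(\sigma(z(\mu_v)-\theta_j))_{j\le m}$.

For ReLU, the distinct outputs form a triangular matrix with positive diagonal. For sign, consecutive outputs differ by twice the unit vectors $\mathbf e_2,\dots,\mathbf e_m$, and every output has first coordinate $1$. In both cases they are linearly independent.

On an unlabelled graph, the numbers $\mathbf S(v,C)$ for $C\in\Gamma_t$ determine, by summation, those for the classes of all earlier partitions. They thus determine the class of $v$ in $\Gamma_t$. So the entries $\mathbf 1_C(v)$ can be omitted, and with them $\mathbf W_1^{(t+1)}$. ∎

**Definition 4.2.** The *lag* on a labelled graph $G$, written $\operatorname{lag}(G)$, is the least $s\ge0$ such that $\Gamma_{t+s}$ refines $\Pi_t$ for all $t$. It is $\infty$ if there is no such $s$. We let $\Lambda(n)$ be the largest lag on a connected labelled graph with at most $n$ vertices. ∎

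This is the comparison of [4, Definition 4.3] with the shift $t\mapsto t+s$. Let $\tau(G)$ be the least $t$ such that $\Gamma_t$ refines the partition by degree, again with $\infty$ allowed.

**Lemma 4.3.** *We have $\tau(G)-1\le\operatorname{lag}(G)\le\tau(G)$. If $\Gamma_1$ refines $\Pi_1$, then $\operatorname{lag}(G)=0$.*

*Proof.* The lower bound holds because $\Pi_1$ refines the partition by degree.

Suppose that $\Gamma_s$ refines both $\Pi_t$ and the partition by degree. A class $C\in\Gamma_s$ then has a single closed degree $d_C$, and
$$\mathbf S(v,C)=g(d_v)h(d_C)\bigl(|N(v)\cap C|+p\mathbf 1_C(v)\bigr).$$
So the class of $v$ in $\Gamma_{s+1}$ determines every $|N(v)\cap C|$, and $\Gamma_{s+1}$ refines $\Pi_{t+1}$. The remaining claims follow by induction, starting from $(s,t)=(\tau(G),0)$ and from $(s,t)=(1,1)$, respectively. ∎

## 5 The distinguishing power of GCNs in exact arithmetic

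This section determines the lag for every pair of rational exponents.

**Theorem 5.1.** *Let $\alpha,\beta\in[0,1]$ be rational.*

1. *If $\beta=0$ and $\alpha<1$, then $\Lambda(n)=0$.*
2. *If $\beta>0$ and $\alpha+\beta<1$, then $\Lambda(n)=\Theta(\log n)$.*
3. *If $\beta>0$ and $\alpha+\beta=1$, then $\Lambda(n)=\Theta(n)$.*
4. *If $\alpha+\beta>1$ or $(\alpha,\beta)=(1,0)$, then $\Lambda(n)=\infty$ for all sufficiently large $n$.*

*The implied constants depend on the exponents. The upper bounds in items 1 and 2 also hold on disconnected graphs.*

The cases with $\beta=0$ are immediate. If $\alpha<1$, the row sum $d_v^{1-\alpha}$ determines $d_v$. The values $\mathbf S(v,C)=d_v^{-\alpha}|N[v]\cap C|$ then determine the neighbour counts, so $\Gamma_1$ refines $\Pi_1$. If $\alpha=1$, every row sum is $1$, so no two vertices of an unlabelled graph are ever separated.

The proofs for $\beta>0$ are arranged as follows.

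| Exponents | Lag | Upper bound | Lower bound |
|---|---|---|---|
| $\alpha+\beta<1$ | $\Theta(\log n)$ | Proposition 5.3 | Proposition 5.8 |
| $\alpha+\beta=1$ | $\Theta(n)$ | Proposition 5.4 | Proposition 5.9 |
| $\alpha+\beta>1$ | $\infty$ | | Proposition 5.10 |

### 5.1 Upper bounds

Suppose that $\beta>0$ and $\alpha+\beta<1$, and put
$$\kappa:=\frac{\beta}{1-\alpha}<1 .$$
In this range a network with one scalar feature can undo its own normalisation. We prove this in a form that tolerates errors, for use in Section 6. An *$\varepsilon$-perturbation* of $\mathbf S$ is a matrix obtained by multiplying each entry by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$.

**Lemma 5.2.** *Let $\mathbf x^{(0)}:=\mathbf 1$ and $\mathbf x^{(t+1)}:=(\mathbf S_t\mathbf x^{(t)})^{\kappa}$, where the power is taken entrywise and each $\mathbf S_t$ is an $\varepsilon$-perturbation of $\mathbf S$. Then every vertex $v$ satisfies*
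$$\Bigl|\tfrac1\beta\ln \mathbf x^{(t)}_v-\ln d_v\Bigr|\le\kappa^t\ln\Delta+\frac{\varepsilon}{1-\alpha-\beta}.$$

*Proof.* Write $\mathbf x^{(t)}_u=d_u^\beta e^{\beta y_u}$, and let $\rho_t:=\max_u|y_u|$. Then $\rho_0\le\ln\Delta$, and
$$(\mathbf S\mathbf x^{(t)})_v=d_v^{1-\alpha}\cdot\frac1{d_v}\sum_{u\in N[v]}e^{\beta y_u}.$$
The average lies between $e^{-\beta\rho_t}$ and $e^{\beta\rho_t}$. All terms are positive, so the perturbation contributes a further factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Since $(1-\alpha)\kappa=\beta$, we obtain $\rho_{t+1}\le\kappa\rho_t+\kappa\varepsilon/\beta$. The claim follows by iterating, because $\kappa/(\beta(1-\kappa))=1/(1-\alpha-\beta)$. ∎

**Proposition 5.3.** *If $\beta>0$ and $\alpha+\beta<1$, then every labelled graph satisfies*
$$\operatorname{lag}(G)\le t_\Delta:=\left\lceil\frac{\ln(4\Delta\ln\Delta)}{\ln(1/\kappa)}\right\rceil.$$

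*Proof.* Apply Lemma 5.2 with $\varepsilon=0$. By induction, $\mathbf x^{(t)}$ is constant on the classes of $\Gamma_t$. For $t=t_\Delta$ it determines $\ln d_v$ up to an error of $1/(4\Delta)$. Logarithms of distinct closed degrees differ by more than $1/\Delta$. Hence $\tau(G)\le t_\Delta$, and Lemma 4.3 applies. ∎

On the threshold the contraction disappears, but a maximum principle remains. It holds for a wide class of normalisations and for any $p\in[0,1]$.

**Proposition 5.4.** *Put $\tilde g(d):=(d-1+p)g(d)$. Suppose that, for $d\ge2$, the function $\tilde g$ is strictly increasing, $h$ is non-increasing, and $\tilde gh$ is non-decreasing. Then $\Lambda(n)\le n-1$.*

*Proof.* Let $G$ be connected with at most $n$ vertices. The partitions can be strictly refined at most $n-1$ times, so $\Gamma_{n-1}=\Gamma_n$. For a class $C$ of this partition, let $d_C^-$ and $d_C^+$ be its least and greatest closed degrees, and put
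$$R_C:=\frac{\tilde g(d_C^+)}{\tilde g(d_C^-)},\qquad r_C:=\frac{h(d_C^-)}{h(d_C^+)}\le R_C .$$
By Lemma 4.3, it suffices to show that $R:=\max_CR_C$ equals $1$. Suppose that $R>1$. Call a vertex $v$ *extremal* if its class $C$ has $R_C=R$ and $d_v=d_C^+$.

Let $v\in C$ be extremal, and choose $w\in C$ with $d_w=d_C^-$. Let $\mathbf P$ be the matrix $\mathbf A+p\mathbf I$ with its rows scaled to sum to $1$. For every class $C'$,
$$\tilde g(d_v)\,\mathbf P(v,C')\,h(d_{C'}^+)\le\mathbf S(v,C')=\mathbf S(w,C')\le\tilde g(d_w)\,\mathbf P(w,C')\,h(d_{C'}^-).$$
Therefore $\mathbf P(v,C')\le(r_{C'}/R)\,\mathbf P(w,C')\le\mathbf P(w,C')$. The first and last terms both sum to $1$ over the classes. So all these inequalities are equalities whenever $C'$ contains a neighbour $u$ of $v$.

For such $u$ and $C'$ we get $r_{C'}=R_{C'}=R$ and $h(d_u)=h(d_{C'}^+)$. The first equality says that $\tilde gh$ agrees at $d_{C'}^-$ and $d_{C'}^+$, so it is constant between them. Hence $\tilde g(d_u)=\tilde g(d_{C'}^+)$, and thus $d_u=d_{C'}^+$.

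We have shown that all neighbours of an extremal vertex are extremal. By connectivity $w$ is extremal, which contradicts $R_C>1$. ∎

For $\alpha+\beta=1$ and $\beta>0$ we have $\tilde g(d)=d^\beta$ and $\tilde gh=1$, so the proposition applies.

### 5.2 Lower bounds

We describe graphs by their neighbour counts. A *template* consists of finitely many *types*, positive integer weights $z_i$, and non-negative integers $n_{ij}$ such that $n_{ii}\ge1$ and $z_in_{ij}=z_jn_{ji}$. We also require that the pairs with $n_{ij}>0$ form a connected graph on the types. When no weights are mentioned, they are all $1$ and the counts are symmetric.

An unlabelled graph *realises* the template if its vertices can be given types so that $N[v]$ contains exactly $n_{ij}$ vertices of type $j$ whenever $v$ has type $i$. Such a vertex has closed degree $d_i:=\sum_jn_{ij}$.

**Lemma 5.5.** *Let $Z$ be an even integer with $n_{ij}\le Zz_j$ for all $i,j$. Then the template is realised by a connected graph with at most $Z\sum_iz_i$ vertices, in which every type occurs.*

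*Proof.* Take a set $V_i$ of $Zz_i$ vertices for each type. Its size is even and at least $n_{ii}$, so it carries an $(n_{ii}-1)$-regular graph. For $i<j$, join the vertices of $V_i$, one after another, to the next $n_{ij}$ vertices of $V_j$ in cyclic order. Every vertex of $V_j$ then has $z_in_{ij}/z_j=n_{ji}$ neighbours in $V_i$. Any connected component of the result realises the template. It contains every type because the template is connected. ∎

The next lemma shows that constant row sums hide degrees. It holds for any matrix $\mathbf S$ whose row $v$ is supported on $N[v]$. The set $H$ will be empty except in Proposition 5.12.

**Lemma 5.6.** *Let $G$ be unlabelled and let $X,H\subseteq V$ be disjoint. Suppose that $H$ lies within one class of every $\Gamma_t$, and that $\mathbf S(v,H)$ and $\mathbf S(v,V\setminus H)$ are both constant over $v\notin X\cup H$. Then all vertices at distance at least $t$ from $X$ in $G-H$ lie in one class of $\Gamma_t$.*

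*Proof.* Let $U_t$ be this set of vertices. The claim is clear for $t=0$. If $v\in U_{t+1}$, then $v\notin X\cup H$ and $N[v]\subseteq U_t\cup H$. Each of $U_t$ and $H$ lies within one class of $\Gamma_t$. Hence the values $\mathbf S(v,C)$ for $C\in\Gamma_t$ are the same for all $v\in U_{t+1}$. ∎

We also need a standard bound for the coin problem.

**Lemma 5.7.** *Let $e_1,\dots,e_r\le E$ be positive integers with greatest common divisor $1$. Every integer that is at least $E^2+rE$ is a combination of them with positive integer coefficients.*

*Proof.* First subtract $e_1+\dots+e_r$. The $e_i$ generate $\mathbb Z/e_1\mathbb Z$, so every residue is a sum of fewer than $e_1$ of them, with repetitions allowed. Subtract such a sum, which is less than $E^2$. What remains is a non-negative multiple of $e_1$. ∎

Our main construction shows that the geometric convergence in Lemma 5.2 cannot be bypassed.

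**Proposition 5.8.** *If $\alpha,\beta$ are rational, $\beta>0$ and $\alpha+\beta<1$, then $\Lambda(n)=\Omega(\log n)$.*

*Proof.* Write $\alpha=a/k$ and $\beta=b/k$ with integers $a,b,k$, and put $c:=k-a-b$. Then $b,c\ge1$, so $b+1\le k$. For $T\ge2$ let
$$R:=2^{k+5}k^2,\qquad M:=4R^T,\qquad K:=M^{2b+1}.$$
The types will be integers, arranged in levels $\ell=1,\dots,T$. Level $\ell$ consists of the numbers $x=M-R^\ell-j$ with $0\le j\le b$. Thus
$$R^\ell\le M-x\le2R^\ell\qquad\text{and}\qquad M/2\le x<M .$$
Type $x$ will have closed degree $d_x:=Kx^k$. We view the template as an electrical network in which $x$ has potential $x^{-b}$ and the counts $n_{xy}$ are conductances. We choose the currents first.

*The flow.* For a type $x$ of level $\ell<T$, define the integer
$$s_x:=Kx^a(M^c-x^c).$$
Since $M^c-x^c\le cM^{c-1}(M-x)$, we have $K\le s_x\le2kKM^{k-b-1}R^\ell$.

We claim that the numbers $x^b-y^b$, with $y$ ranging over level $\ell+1$, have no common prime factor $q$. Otherwise $y^b\equiv x^b\pmod q$ for $b+1$ consecutive integers $y$. If $q>b$, this gives a monic polynomial of degree $b$ with $b+1$ distinct roots modulo $q$. If $q\le b$, these integers include both residues $0$ and $1$. Both cases are impossible.

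Proceeding level by level, we choose a flow $F_{xy}$ from $x$ to each type $y$ of the next level. We require that $F_{xy}$ be a positive multiple of $x^b-y^b$, and that the outflow of $x$ exceed its inflow by $s_x$. The required outflow is an integer that is at least $K\ge M^{2b}+kM^b$. So this is possible by Lemma 5.7.

*The counts.* For $x$ of level $\ell$ and $y$ of level $\ell+1$, put
$$n_{xy}=n_{yx}:=\frac{F_{xy}}{y^{-b}-x^{-b}}=\frac{F_{xy}}{x^b-y^b}\,x^by^b .$$
This is a positive integer. All other off-diagonal counts are zero.

We have $x^b-y^b\ge(x-y)x^{b-1}$ and $x-y\ge R^{\ell+1}/2$. Hence $n_{xy}\le2F_{xy}M^{b+1}/R^{\ell+1}$. The total flow from level $\ell$ to level $\ell+1$ is the sum of $s_x$ over the first $\ell$ levels, which is at most $4k^2KM^{k-b-1}R^\ell$. So the counts between these two levels sum to at most $8k^2KM^k/R$.

A type is joined to at most two other levels. Therefore
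$$\sum_{y\ne x}n_{xy}\le\frac{16k^2KM^k}{R}=\frac K2\Bigl(\frac M2\Bigr)^k\le\frac{d_x}2 .$$
We may thus complete the template by setting $n_{xx}:=d_x-\sum_{y\ne x}n_{xy}\ge1$.

*The row sums.* For a type $x$ below level $T$,
$$\sum_yn_{xy}y^{-b}=d_xx^{-b}+\sum_{y\ne x}n_{xy}(y^{-b}-x^{-b})=Kx^{a+c}+s_x=KM^cx^a .$$
The row sum of a vertex of type $x$ is $K^{-\alpha-\beta}x^{-a}$ times this number. It equals $K^{1-\alpha-\beta}M^c$, independently of $x$.

Lemma 5.5, with $Z=2KM^k$, gives a connected realisation $G$ with $2^{O(T)}$ vertices. Apply Lemma 5.6, taking for $X$ the vertices of level $T$. All vertices of level $1$ lie in one class of $\Gamma_{T-1}$, although they have $b+1\ge2$ different degrees. Hence $\tau(G)\ge T$ and $\operatorname{lag}(G)\ge T-1$. ∎

**Proposition 5.9.** *For all real exponents with $\alpha+\beta=1$, we have $\Lambda(n)=\Omega(n)$, even on graphs with closed degrees at most $4$.*

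*Proof.* Take types $1,\dots,2T$ with $n_{i,i+1}=n_{i+1,i}=1$ and no other off-diagonal counts. Choose $n_{ii}$ so that $d_i=3$ for $i\le T$ and $d_i=4$ for $i>T$. Lemma 5.5 gives a realisation with at most $8T$ vertices.

Let $X$ consist of the vertices of types $T$ and $T+1$. A vertex outside $X$ has the same degree as all its neighbours, so its row sum is $1$. By Lemma 5.6, the vertices of types $1$ and $2T$ share a class of $\Gamma_{T-1}$. The lag is thus at least $T-1$. ∎

**Proposition 5.10.** *If $\alpha,\beta$ are rational and $\alpha+\beta>1$, there is a connected unlabelled graph that is not regular and on which every $\Gamma_t$ has a single class.*

*Proof.* Write $\alpha=a/k$ and $\beta=b/k$, so that $1\le a,b\le k<a+b$. Put
$$K:=(2^a+1)(2^b-1),\qquad m:=2^{a+b}-2^k .$$
Then $m\ge1$ and $K-m=2^k+2^b-2^a-1\ge1$. So there is a template with two types, closed degrees $K$ and $2^kK$, and $n_{12}=n_{21}=m$.

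Let $F:=m(1-2^{-b})=(2^b-1)(2^a-2^{k-b})$. Up to the common factor $K^{-\alpha-\beta}$, the two row sums are $K-F$ and $2^{-a}(2^{k-b}K+F)$. Both equal $(2^b-1)(1+2^{k-b})$. Now apply Lemma 5.6 with $X=\emptyset$. ∎

Example 3.2 is the case $a=b=k=1$. This completes the proof of Theorem 5.1.

### 5.3 The lag on the threshold

The most common exponents lie on the threshold, so it is useful to know which graphs make them slow. We show that good expansion guarantees a small lag, whereas small diameter does not.

**Proposition 5.11.** *Let $\alpha+\beta=1$ and $\beta>0$. Let $G$ be connected with $n$ vertices, and let $1-\gamma$ be the second largest eigenvalue of $\mathbf P:=\mathbf D^{-1}(\mathbf A+\mathbf I)$. Then $\operatorname{lag}(G)=O(\gamma^{-1/2}\log(n/\beta))$.*

*Proof.* We have $\mathbf S=\mathbf D^\beta\mathbf P\mathbf D^{-\beta}$. Put $\varphi:=\mathbf D^{-\beta}\mathbf 1$. For every polynomial $q$ of degree at most $t$, the vector $q(\mathbf S)\mathbf 1=\mathbf D^\beta q(\mathbf P)\varphi$ is constant on the classes of $\Gamma_t$.

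The matrix $\mathbf P$ is self-adjoint in $\ell^2(\pi)$, where $\pi_v:=d_v/\sum_ud_u\ge n^{-2}$. Write $\varphi=m\mathbf 1+\psi$ with $\psi$ orthogonal to $\mathbf 1$. Then $m\ge1/n$ and $\|\psi\|_\pi\le1$.

Take $q(x):=\mathsf T_t(x+\gamma)/\mathsf T_t(1+\gamma)$, where $\mathsf T_t$ is the Chebyshev polynomial. Then $q(1)=1$, and $|q|\le\delta:=2(1+\sqrt\gamma)^{-t}$ on $[-1,1-\gamma]$. Every entry of $q(\mathbf P)\psi$ thus has absolute value at most $\delta n$. Consequently,
$$(q(\mathbf S)\mathbf 1)_v=m\,d_v^\beta(1+\xi_v)\qquad\text{with }|\xi_v|\le\delta n^2 .$$
If $d_v>d_w$, then $(d_v/d_w)^\beta\ge1+\beta/n$. So the entries at $v$ and $w$ differ as soon as $\delta\le\beta/(4n^3)$. This bounds $\tau(G)$, and Lemma 4.3 applies. ∎

**Proposition 5.12.** *For $\alpha=\beta=1/2$, there are graphs with at most $n$ vertices, diameter at most $3$, and lag $\Omega(n^{1/4})$.*

*Proof.* Take types $0,\dots,T$, and put $x_i:=T+1-i$ for $i\ge1$. The non-zero off-diagonal counts are symmetric and given by
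$$n_{i0}:=x_i\quad(1\le i\le T),\qquad n_{i,i+1}:=i\,x_ix_{i+1}\quad(1\le i<T).$$
The off-diagonal counts of a type $i\ge1$ sum to less than $3Tx_i^2$. We can therefore choose $n_{ii}$ so that $d_i=4Tx_i^2$. Put $n_{00}:=1$.

Realise this template on $O(T^4)$ vertices, and then turn the set $H$ of vertices of type $0$ into a clique. Every vertex has a neighbour in $H$, so the diameter is at most $3$. Vertices of equal type still have equal counts. By induction they are never separated, so $H$ lies within one class of every $\Gamma_t$.

Let $v$ have type $i$ with $1\le i<T$, and let $d_H$ be the closed degree in $H$. Then $\mathbf S(v,H)=(4Td_H)^{-1/2}$. Moreover,
$$\sum_{j\ge1}\frac{n_{ij}}{x_j}=\frac{d_i-x_i}{x_i}+i-(i-1)=4Tx_i,$$
so $\mathbf S(v,V\setminus H)=1$. Apply Lemma 5.6, taking for $X$ the vertices of type $T$. The vertices of types $1$ and $2$ share a class of $\Gamma_{T-2}$, so the lag is at least $T-2$. ∎

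### 5.4 One network for all graphs

The GCN in Lemma 4.1 depends on the graph. Below the threshold, a bound on the degrees is all it needs to know.

**Corollary 5.13.** *For rational $\alpha,\beta\in[0,1]$, the following are equivalent.*

1. *$\alpha+\beta<1$.*
2. *For all $t$ and $\Delta$ and every finite label set, there is a single GCN whose final labelling refines $\Pi_t$ on every graph with closed degrees at most $\Delta$.*

*In this case $t+O(\log\Delta)$ layers suffice.*

*Proof.* If $\alpha+\beta\ge1$, then Proposition 5.9 or 5.10 refutes item 2 for $t=1$.

Otherwise let $T:=t+t_\Delta$, or $T:=t$ if $\beta=0$. The output of a $T$-layer GCN at a vertex depends only on its WL colour in round $T+1$. This is [4, Proposition 6.3], applied to disjoint unions of graphs. With degrees and labels bounded, only finitely many such colours occur. Let $G^*$ be a finite disjoint union of admissible graphs in which all of them occur, and take the GCN of Lemma 4.1 for $G^*$.

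Suppose that two vertices of an admissible graph receive equal outputs. Then so do vertices of $G^*$ with the same round-$(T+1)$ colours. Since $\operatorname{lag}(G^*)\le T-t$, their colours in round $t$ agree. ∎

## 6 The distinguishing power of GCNs at finite precision

Propositions 5.8 and 5.10 use exact identities between powers of integers. We now show that the threshold is also present, for all real exponents, when the normalising coefficients are only known approximately.

In an *$\varepsilon$-run* of an $\mathbf S$-MPNN, each round uses an arbitrary $\varepsilon$-perturbation of $\mathbf S$. Let $\Lambda^\varepsilon(\Delta)$ be the least $s$ with the following property. For every $t$ and every finite label set, there is one $\mathbf S$-MPNN whose labelling after $t+s$ rounds refines $\Pi_t$, in every $\varepsilon$-run on every graph with closed degrees at most $\Delta$.

The row sums on regular graphs of closed degrees $\Delta$ and $\Delta-1$ differ by a factor $e^{O(1/\Delta)}$. Errors of order $1/\Delta$ are therefore the largest that any network could tolerate. At this scale we obtain the lag up to a factor $1+o(1)$.

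**Theorem 6.1.** *Fix real $\alpha,\beta\in[0,1]$ with $\beta>0$. Fix $\eta>0$, and let $\varepsilon:=\eta/\Delta$.*

1. *If $\alpha+\beta<1$ and $\eta\le(1-\alpha-\beta)/4$, then, as $\Delta\to\infty$,*
$$\Lambda^\varepsilon(\Delta)=(1+o(1))\,\frac{\ln\Delta}{\ln\frac{1-\alpha}{\beta}} .$$
2. *If $\alpha+\beta\ge1$, then $\Lambda^\varepsilon(\Delta)=\infty$ for all sufficiently large $\Delta$.*

*Proof.* We start with the upper bound in item 1. Each vertex keeps its input label and runs the iteration of Lemma 5.2 for $t_\Delta$ rounds. It then knows $\ln d_v$ up to an error of $1/(2\Delta)$, and hence knows $d_v$.

From then on, each vertex $u$ stores $d_u$ and the one-hot encoding of its current WL colour, multiplied by $d_u^\beta$. For each colour class $C$, the vertex $v$ receives $d_v^{-\alpha}|N[v]\cap C|$ up to a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Since $\varepsilon<1/(2\Delta)$, this determines $|N[v]\cap C|$. Every further round thus performs one WL round, and $\Lambda^\varepsilon(\Delta)\le t_\Delta$.

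For the lower bounds, suppose that $d_u=\Delta(1-x_u)$ with $0\le x_u\le\xi=o(1)$ for all $u\in N[v]$. Let $\bar x$ be the mean of these numbers $x_u$. The row sum of $v$ is $d_v^{1-\alpha}$ times the mean of $d_u^{-\beta}$ over $N[v]$, so
$$\ln\mathbf S(v,V)=(1-\alpha-\beta)\ln\Delta-(1-\alpha)x_v+\beta\bar x+O(\xi^2).\tag{1}$$
Replacing one neighbour by another in the same range of degrees changes $\ln\mathbf S(v,V)$ by $O(\xi/\Delta)=o(\varepsilon)$.

*Below the threshold.* Fix $\lambda>1/\kappa$, and put $x_\ell:=\lceil\lambda^\ell\ln\Delta\rceil/\Delta$. Let $T$ be maximal with $x_T\le1/\ln\Delta$. Then $T=(1+o(1))\ln\Delta/\ln\lambda$, and $x_{\ell+1}/x_\ell=\lambda+o(1)$ uniformly in $\ell$.

Take types $1,\dots,T$ with closed degrees $d_\ell:=\Delta(1-x_\ell)$. Put $n_{\ell,\ell-1}:=1$ for $\ell>1$, and $n_{\ell,\ell+1}:=m_\ell$ for $\ell<T$, where $1\le m_\ell\le d_\ell-2$ is to be chosen. The rest of each closed neighbourhood has the vertex's own type. The types form a path, so weights $z_\ell$ exist for every choice of the $m_\ell$.

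For $\ell<T$, let $E_\ell$ be the logarithm of the row sum of type $\ell$, minus $(1-\alpha-\beta)\ln\Delta$. By (1),
$$E_\ell=\begin{cases}(\alpha+\beta-1+o(1))\,x_\ell<0&\text{if }m_\ell=1,\\(\alpha+\beta\lambda-1+o(1))\,x_\ell>0&\text{if }m_\ell=d_\ell-2.\end{cases}$$
Increasing $m_\ell$ by one changes $E_\ell$ by $o(\varepsilon)$ and affects no other row sum. We can therefore choose every $m_\ell$ so that $|E_\ell|\le\varepsilon$.

Realise the template, and multiply the rows of each type $\ell<T$ by $e^{-E_\ell}$. This is an $\varepsilon$-perturbation whose row sums are constant outside type $T$. By Lemma 5.6 and the first part of Lemma 4.1, applied to the perturbed matrix, types $1$ and $2$ have equal labels in all rounds up to $T-2$. Hence $\Lambda^\varepsilon(\Delta)\ge T-2$. Letting $\lambda$ tend to $1/\kappa$ proves item 1.

*On and above the threshold.* For $\alpha+\beta=1$, the graphs of Proposition 5.9 have bounded degree and unbounded lag, even without errors.

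For $\alpha+\beta>1$, put $x:=\lceil\sqrt\Delta\rceil/\Delta$ and take two types, with closed degrees $\Delta$ and $\Delta(1-2x)$. Suppose that a fraction $\theta$ of $N[v]$ has the type opposite to that of $v$. By (1),
$$\ln\mathbf S(v,V)-(1-\alpha-\beta)(\ln\Delta-x)=\pm(1-\alpha-\beta+2\beta\theta)\,x+O(x^2),$$
with the plus sign for the first type and the minus sign for the second. Since $1-\alpha-\beta<0<1-\alpha+\beta$, this expression changes sign as the number of opposite neighbours goes from $1$ to $d_v-1$.

We can thus choose $n_{12}$ and $n_{21}$ so that the expression has absolute value at most $\varepsilon$ for both types. The weights $z_1:=n_{21}$ and $z_2:=n_{12}$ complete the template. On a realisation, some $\varepsilon$-perturbation has constant row sums. In the corresponding run, no two vertices are ever separated. ∎

For example, let $\alpha=\beta=\frac12-\delta$. The lag is then asymptotic to $\ln\Delta/\ln\frac{1+2\delta}{1-2\delta}$, and the coefficient of $\ln\Delta$ grows like $1/(4\delta)$ as $\delta\to0$.

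## 7 The distinguishing power of GCNs with a trade-off parameter

We return to exact arithmetic and consider the modification studied in [4],
$$\mathbf S=\mathbf D^{-1/2}(\mathbf A+p\mathbf I)\mathbf D^{-1/2},\qquad p\in[0,1].$$
The row sum of $v$ is an affine function of $p$ with slope $1/d_v$. On a fixed graph, all but finitely many values of $p$ therefore give $\tau(G)\le1$. The situation changes when $p$ is chosen before the graph. Let $\mathbb F$ be the field generated by the square roots of all positive integers.

**Theorem 7.1.** *For this matrix $\mathbf S$ the following hold.*

1. *For every $p$, there is a labelled tree with lag at least $1$.*
2. *If $p\notin\mathbb F$, for instance if $p=2^{-1/3}$, then the lag is at most $1$ on every labelled graph, and $0$ on every unlabelled graph.*
3. *If $p$ is rational, then $\Lambda(n)=\Omega(n^{1/5})$ and $\Lambda(n)\le n-1$.*

*Proof.* For item 1, take adjacent green vertices $v$ and $w$. Give $v$ one red neighbour of closed degree $4$ and two blue neighbours of closed degree $16$. Give $w$ two red neighbours of closed degree $16$ and one blue neighbour of closed degree $4$. Attach green leaves to reach these degrees. Since $\frac12=\frac14+\frac14$, we have $\mathbf S(v,C)=\mathbf S(w,C)$ for each of the three label classes. But $\Pi_1$ separates $v$ from $w$.

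For item 2, the row sum of $v$ is $p/d_v$ plus an element of $\mathbb F$. If $v$ and $w$ have equal row sums, then $p(1/d_v-1/d_w)\in\mathbb F$, which forces $d_v=d_w$. So $\tau(G)\le1$, and Lemma 4.3 applies. Every element of $\mathbb F$ has degree a power of two over $\mathbb Q$, so $2^{-1/3}\notin\mathbb F$.

The upper bound in item 3 follows from Proposition 5.4, with $\tilde g(d)=\sqrt d-(1-p)/\sqrt d$ and $h(d)=1/\sqrt d$.

For the lower bound, choose an integer $Q\ge2$ such that $pQ$ is an integer. For $T\ge2$, let $y_1>\dots>y_{T+3}$ be the $T+3$ smallest integers above $2QT$ that are congruent to $\pm1$ modulo $2Q$. All of them are $\Theta(T)$. For $i\le T$ put
$$s_i:=(1+p)y_i^2+(1-p)=2y_i^2-(1-p)(y_i^2-1).$$
This is an even integer, because $4Q$ divides $y_i^2-1$. It is at least $16Q^2$.

The differences $y_i-y_{i+1}$ and $y_i-y_{i+3}$ are $2e$ and $2(e+Q)$ for some $e\in\{1,Q-1\}$. The numbers $e$ and $e+Q$ are coprime and less than $2Q$. Using Lemma 5.7 for $i=1,\dots,T$ in turn, we can therefore choose flows
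$$F_{ij}=m_{ij}(y_i-y_j),\qquad j\in\{i+1,i+3\},$$
with positive integers $m_{ij}$, so that the outflow of $i$ exceeds its inflow by $s_i$. Here we use that all inflows are even. Every flow is at most $\sum_is_i=O(T^3)$.

Put $m_{ji}:=m_{ij}$ for these pairs, and $m_{ij}:=0$ for all others. Define a template by
$$z_i:=y_i,\qquad n_{ij}:=m_{ij}y_j\quad(i\ne j),\qquad d_i:=Ky_i^2 .$$
Each type has at most four non-zero off-diagonal counts, each of size $O(T^4)$. So some integer $K=O(T^2)$ makes every $n_{ii}$ positive. Lemma 5.5, with $Z=O(T^3)$, gives a realisation with $O(T^5)$ vertices.

For $i\le T$ we have
$$\sum_j\frac{n_{ij}}{y_j}=\frac{d_i}{y_i}+\frac1{y_i}\sum_{j\ne i}m_{ij}(y_i-y_j)=Ky_i+\frac{s_i}{y_i}.$$
The self-loop has weight $p$ rather than $1$, so the row sum of type $i$ is
$$\frac1{Ky_i}\Bigl(Ky_i+\frac{s_i}{y_i}\Bigr)-\frac{1-p}{Ky_i^2}=1+\frac{1+p}K .$$
This does not depend on $i$. Types $1$ and $2$ have different degrees, and lie at distance at least $(T-1)/3$ from the types above $T$. By Lemmas 5.6 and 4.3, the lag is $\Omega(T)$. ∎

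**Remark 7.2.** Item 1 corrects the statement following Proposition 6.10 in the April 2020 version of [4], according to which this architecture simulates the WL algorithm without delay on labelled graphs. Lemma 6.11 of that version scales rows by $h(d_v)$, and this can destroy linear independence when two vertices have equal labels but different degrees. Item 2 shows that the simulation is possible with one extra layer, using the matrices $\mathbf W_1^{(t)}$ when the graph is labelled.

## 8 Conclusions

We have determined the cost in depth of power-law degree normalisation. Below the line $\alpha+\beta=1$, a network can recover the degrees locally, and it pays a number of layers logarithmic in the maximum degree. On the line, which contains the GCNs of Kipf and Welling, recovery may require information from across the graph. Above the line, the degrees can be lost for good.

Our results concern the existence of weights, and say nothing about whether training finds them. Two quantitative questions also remain. For rational $p<1$, we have only placed the lag between $\Omega(n^{1/5})$ and $n$. For the GCNs of Kipf and Welling on graphs of bounded diameter, we have only placed it between $\Omega(n^{1/4})$ and $n$.
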